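# A Polynomial Interference Channel Whose Normalized Capacity Is Equidistributed over the Primes

Claude

*Autonomous unpublished manuscript*

*Abstract*—A deterministic interference channel given by integer polynomials can be used over every prime field $\mathbb F_q$. Its degrees of freedom are the upper limit of $D(q)$, the sum capacity divided by $\log q$. We ask how $D(q)$ depends on the prime. It converges for linear channels and for two users. In contrast, we construct three non-linear, cyclically symmetric channels, each with a large but fixed number of users, and determine $D(q)$ for each to within $O(1/\log q)$. For the first, $D(q)$ is, up to this error, an integer plus the number whose binary digits list the squares modulo $q$. For the second, $D(q)$ is equidistributed in an interval as $q$ runs over the primes. For the third, $D(q)$ converges along an increasing sequence of primes exactly when, for every integer polynomial in one variable, the existence of a root modulo those primes is eventually constant. The converses cover arbitrary codes of arbitrary length.

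## I. INTRODUCTION

Interference alignment [2] is best understood for linear channels. There the degrees of freedom (DoF) are sensitive to the arithmetic of the channel gains, and sumset inequalities are the main tool for converses [3], [4]. Linear networks over finite fields are studied in [5], [6].

Jafarian and Vishwanath [1] carried alignment over to channels defined by one fixed polynomial, read modulo a growing prime $q$. They define the DoF by an upper limit, remarking that the achieved rate may fluctuate with $q$, and two of their schemes take primes from arithmetic progressions. This raises a question about the capacity itself. How irregular can the normalized sum capacity $D(q)$ be? Does it at least converge on the residue classes of a suitable modulus?

Dependence on the field is familiar in network coding. Scalar linear solvability can encode a fixed system of polynomial equations [7]. The linear solvability and the capacity of sum-networks can depend on the characteristic [8], [9], in examples where the effect comes from $q$ dividing fixed integers. In all these constructions, one network tests finitely many conditions on $q$.

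We show that one polynomial interference channel can test infinitely many, with each test contributing its own binary digit to the leading term of the Shannon capacity. For instance, there are a channel in the symmetric model of [1] and an integer $D_0$ such that

$$D(q)=D_0+\sum_{\substack{k\ge1\\ k\text{ is a square mod }q}}2^{-k}+O\!\left(\frac1{\log q}\right).\tag{1}$$

For another such channel, $D(q)$ is equidistributed in a unit interval and converges on no reduced residue class. Both follow from a general result: the value of any polynomial control problem with discount factor $1/2$ (Definition 2) is a normalized sum capacity, up to an integer and a vanishing error. The number of users is large, and we do not optimize it.

Our codes pair time slots, as in [1] and in ergodic alignment [10]. The main work is a converse showing that every nearly optimal code yields such a pairing. It borrows the calculus of good multipliers from sum-product theory [11], [13] and combines it with linearity testing [15]. The closest rigidity result we know is Bourgain's sum-product theorem in $\mathbb F_q\times\mathbb F_q$ [12]. Entropic sum-product bounds in a single field appear in [14]. Here we need a bound in $\mathbb F_q^n$ that is linear in the rate loss and uniform in $n$.

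Section II gives the model, and Section III collects tools and the cases of convergence. Section IV proves the converse. Section V contains the constructions, and Section VI concludes.

## II. POLYNOMIAL CHANNEL MODEL

A $K$-user *polynomial channel* is a list $h_1,\dots,h_K\in\mathbb Z[x_1,\dots,x_K]$. For a prime $q$, the inputs lie in $\mathbb F_q$, and in each slot Receiver $i$ observes

$$Y_i=h_i(X_1,\dots,X_K).$$

Messages are independent, and Receiver $i$ wants only that of Transmitter $i$. The channel is *cyclically symmetric* if, for a single polynomial $h$ and with indices modulo $K$,

$$Y_i=h(X_i,X_{i+1},\dots,X_{i+K-1}).$$

This is the model of [1]. The polynomials and $K$ never depend on $q$.

## III. PRELIMINARIES AND DEFINITIONS

Logarithms are binary and entropies are in base $q$. One bit therefore equals $\varepsilon=1/\log q$. Vectors in $\mathbb F_q^n$ are multiplied slot by slot. We write $b[T]$ for the restriction of $b$ to a set $T$ of slots, and $\operatorname{wt}(b)$ for its Hamming weight. Implied constants never depend on $q$ or $n$.

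**Definition 1** (Normalized Capacity). *$D(q)$ is the sum capacity over $\mathbb F_q$, for vanishing error probability, divided by $\log q$. The DoF is $\limsup_q D(q)$.*

The standard multi-letter formula [16] reads

$$D(q)=\sup_n\frac1n\max\sum_{i=1}^K I(X_i;Y_i),\tag{2}$$

with the maximum over independent $X_i\in\mathbb F_q^n$.

We will use the following observation. Suppose that in each slot of $T$, for all values taken by the other inputs, $Y_i$ is a non-constant polynomial of bounded degree in $X_j$. Counting preimages gives

$$H\big(Y_i[T]\,\big|\,X_l,\ l\ne j\big)\ge H(X_j[T])-O(n\varepsilon).\tag{3}$$

We also use three known results.

**Lemma 1** (Sumset Inequalities, [17], [18]). *For independent $A,B,C$ in a finite abelian group,*

$$H(A+B+C)+H(B)\le H(A+B)+H(B+C),\tag{4}$$

$$H(A-C)+H(B)\le H(A-B)+H(B-C).\tag{5}$$

**Lemma 2** (Linearity Test, [15]). *Let $f$ be a map between finite abelian groups with $\Pr_{x,y}[f(x+y)\ne f(x)+f(y)]=\eta<1/6$. Then some homomorphism $L$ satisfies $\Pr_x[f(x)\neq L(x)]\le2\eta$.*

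**Lemma 3** (Chebotarev's Theorem, [22]). *Let $E/\mathbb Q$ be a finite Galois extension and $C$ a conjugacy class of its Galois group. The primes with Frobenius class $C$ have natural density $|C|/[E:\mathbb Q]$ among all primes.*

We call such a set of primes a *Chebotarev class*. The primes in a reduced residue class are an example.

**Definition 2** (Control Problem). *A control problem consists of a starting state $s_0\in\mathbb Z^m$ and integer polynomials $P_1,\dots,P_\ell$ in variables $(s,s',\rho,w)$. A move over $\mathbb F_q$ is a triple $(s,s',\rho)\in\mathbb F_q^m\times\mathbb F_q^m\times\{0,1\}$ such that all $P_j$ vanish for some tuple $w$ over $\mathbb F_q$. Every state must have a move, for every $q$. Put*

$$J_q(s)=\max\sum_{k\ge1}2^{-k}\rho_k,$$

*the maximum being over infinite sequences of consecutive moves starting at $s$. The value of the problem is $J(q)=J_q(s_0)$.*

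Clearly $0\le J_q\le1$, and every move satisfies

$$\rho\le 2J_q(s)-J_q(s').\tag{6}$$

The next proposition shows that fluctuation requires both non-linearity and at least three users.

**Proposition 1.** *If the $h_i$ are linear forms, or if $K=2$, then $D(q)$ converges.*

*Proof:* Let $h_i=\sum_jc_{ij}x_j$ and $C=1+\max_i\sum_j|c_{ij}|$. Lift inputs over $\mathbb F_q$ to $\{0,\dots,q-1\}^n$ and compute the outputs over $\mathbb Z$. This does not decrease $I(X_i;Y_i)$, and each output symbol lies in a fixed interval of $Cq$ integers.

Over a larger prime $q'$, send $\lfloor\log q'/\log(Cq)\rfloor$ independent copies of these inputs as digits in base $Cq$. Each receiver recovers all its integer outputs. By (2),

$$\liminf_{q'}D(q')\ge D(q)\frac{\log q}{\log(Cq)}$$

for every $q$, which gives convergence.

Now let $K=2$ and let $q$ be large. If $h_i$ does not involve $x_i$, User $i$ has rate zero. Otherwise it gets $1-O(\varepsilon)$ when the other input is a suitable constant. This settles all cases except the one in which both direct links are present and, say, $h_1$ involves $x_2$. There it suffices to show $D(q)\le1+O(\varepsilon)$.

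The polynomial $h_1(x_1,\cdot)$ is constant for only boundedly many $x_1$. Condition on the positions and values of these exceptional symbols in $X_1$, at a cost of $O(n\varepsilon)$. Let $T$ be the remaining slots. Then $Y_1$ is fixed outside $T$, so (3) gives

$$I(X_1;Y_1)\le|T|-H(X_2[T])+O(n\varepsilon).$$

Adding $I(X_2;Y_2)\le H(X_2[T])+n-|T|$ finishes the proof. ∎

Example 1: Let $h=x_1+(x_2^2+1)(x_3^2+1)$. If $q\equiv1\pmod4$, User 3 can silence all interference at the other two receivers by sending $\sqrt{-1}$, as in Channel Model II of [1]. Thus $D(q)\ge2$. If $q\equiv3\pmod4$, then (3) gives $I(X_i;Y_i)+H(X_{i+1})\le n+O(n\varepsilon)$, so $D(q)\le3/2+O(\varepsilon)$.

This example tests a single congruence. To test infinitely many with one channel, we must force different slots to carry consecutive steps of a computation.

## IV. UPPER BOUND

Fix a *sign* vector $e\in\{0,1\}^n$ and vectors $a_1,\dots,a_m\in\mathbb F_q^n$. Call $a(t)=(a_1(t),\dots,a_m(t))$ the *label* of slot $t$. Let $N_j(s)$ be the number of slots with sign $j$ and label $s$, and put

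$$\beta(e,a)=\sum_{s\in\mathbb F_q^m}|N_0(s)-N_1(s)|.$$

This is the least number of slots left over when we pair slots of opposite sign and equal label.

The *matching channel* with parameters $(e,a)$ has $2m+10$ users. Four have inputs $U,G,V,W$ and respective outputs

$$eU,\qquad eG,\qquad(1-e)V,\qquad(1-e)W.$$

For each of the $m+3$ expressions

$$Z\in\{U,\ U+V,\ U+a_1V,\ \dots,\ U+a_mV,\ U+WV\}\tag{7}$$

there are two more users, with inputs $X_Z,X'_Z$ and outputs

$$eX_Z+Z,\qquad(1-e)X_Z'+Z.$$

Let $S(e,a)$ be the maximum of the sum of the users' mutual informations, over independent inputs in $\mathbb F_q^n$.

**Theorem 1.** *There is a $\kappa>0$, depending only on $m$, such that for all primes $q$ and all $n,e,a$,*

$$S(e,a)\le(m+5)n-\kappa\,\beta(e,a)+n\varepsilon.$$

*Proof:* Let $E_j$ be the set of slots of sign $j$, and let $n_j=|E_j|$. Write $b=(b^0,b^1)$ with $b^j=b[E_j]$. Take optimal inputs and put

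$$\delta=(m+5)n-S(e,a)+n\varepsilon.$$

We must show that $\beta(e,a)=O(\delta)$. All constants in this proof depend only on $m$.

**Step 1: Entropies.** We have

$$I(X_Z;eX_Z+Z)\le H(Z^0)+n_1-H(Z)=n_1-H(Z^1\mid Z^0),$$

and symmetrically for $X'_Z$. So $m+5$ of the mutual informations are at most $n_1$, and the other $m+5$ are at most $n_0$. These bounds add up to $(m+5)n$. Hence $\delta\ge n\varepsilon$, and each bound is met to within $\delta$:

$$H(U^1)\ge n_1-\delta,\qquad H(V^0),\,H(W^0)\ge n_0-\delta,$$

$$H(Z^1\mid Z^0),\ H(Z^0\mid Z^1)\le\delta.$$

In particular $H(Z)\le\min(n_0,n_1)+\delta$. On the other hand, $H(Z)\ge H(U)$ and $H(U+V)\ge H(V)$. Thus $|n_0-n_1|\le2\delta$, and

$$n_0,\ n_1,\ H(U),\ H(U^0),\ H(U^1),\ H(V),\ H(Z)\ \text{ all equal }\ \tfrac n2+O(\delta).\tag{8}$$

It follows that $H(U[T])\ge|T|-O(\delta)$ whenever $T\subseteq E_0$ or $T\subseteq E_1$.

**Step 2: A size for multipliers.** Using independent copies of $A$ and $B$, define

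$$\Delta(A;B)=H(A+B)-H(A)=I(B;A+B)\ge0.$$

Since $H(A+C)\le H(A+B+C)$, inequality (4) gives

$$\Delta(A;C)\le\Delta(A;B)+\Delta(B;C).$$

Data processing gives $\Delta(bA;bB)\le\Delta(A;B)$ for every fixed $b\in\mathbb F_q^n$. Put $\|b\|=\Delta(U;bU)$. Then

$$\|b\|\le\Delta(U;bV)+\Delta(V;U)=H(U+bV)-\tfrac n2+O(\delta).$$

By (8) and $H(U+WV\mid W)\le H(U+WV)$,

$$\|1\|,\quad\|a_l\|,\quad\sum_w\Pr[W=w]\,\|w\|\quad\text{are all }O(\delta).\tag{9}$$

We claim the following rules.

- (a) $\|bc\|\le\|b\|+\|c\|$, and $\|b^{-1}\|=\|b\|$ if $b$ has no zero entry.
- (b) $\|b\pm c\|\le\|b\|+\|c\|+O(\delta)$.
- (c) $\|b\|\le\|c\|+\operatorname{wt}(b-c)$.
- (d) $|\operatorname{wt}(b^0)-\operatorname{wt}(b^1)|\le\|b\|+O(\delta)$.

Let $U_1,U_2$ be further independent copies of $U$. Rule (a) follows from $\|bc\|\le\Delta(U;bU)+\Delta(bU;bcU)$ and from $H(U_1+b^{-1}U)=H(bU_1+U)$.

For (b), inequality (4) and data processing give

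$$\begin{aligned}\|b+c\|&\le\Delta(U;U_1+U_2)+\Delta(U_1+U_2;(b+c)U)\\&\le2\|1\|+I(U;\,U_1+bU,\,U_2+cU)\\&\le2\|1\|+\|b\|+\|c\|.\end{aligned}$$

Applying (5) to $(U_1,-U_2,U)$ gives $\|-1\|\le2\|1\|$, so (a) takes care of the minus sign.

Rule (c) holds because $U_1+bU$ and $U_1+cU$ agree outside a fixed set of $\operatorname{wt}(b-c)$ slots.

For (d), first let $b^0=0$. Then $U_1+bU$ determines $U_1^0$, so

$$H(U_1+bU)\ge H(U_1^0)+H(U_1+bU\mid U_1)\ge\tfrac n2+\operatorname{wt}(b^1)-O(\delta).$$

For general $b$, rule (c) now gives $\|b\|\ge\operatorname{wt}(b^1)-\operatorname{wt}(b^0)-O(\delta)$. Exchanging $E_0$ and $E_1$ completes (d).

Call $b$ *small* if $\|b\|=O(\delta)$. Each small vector below is obtained by a bounded number of uses of these rules, so the constants are uniform.

**Step 3: Every $x\in\mathbb F_q^{E_0}$ extends to a small vector.** By (9) and Markov's inequality, there is a set $\mathcal A\subseteq\mathbb F_q^{E_0}$ of restrictions of small vectors with $p=\Pr[W^0\in\mathcal A]\ge1/2$. From

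$$n_0-\delta\le H(W^0)\le\varepsilon+p\log_q|\mathcal A|+(1-p)n_0$$

we get $|\mathcal A|\ge q^{n_0-4\delta}$. By averaging, there is a $z$ for which

$$\mathcal B=\{y\in\mathcal A:\ xy+z\in\mathcal A\}$$

has at least $|\mathcal A|^2/q^{n_0}\ge q^{n_0-8\delta}$ elements.

Fix $y\in\mathcal B$. Fewer than $2^nq^{n_0-9\delta}\le q^{n_0-8\delta}$ vectors agree with $y$ in more than $9\delta$ slots. So some $y'\in\mathcal B$ agrees with $y$ in at most $9\delta$ slots. By (b), there are small vectors $b,c$ with

$$b^0=y-y',\qquad c^0=x(y-y').$$

By (d) and (8), $b$ has only $O(\delta)$ zero entries in total. Replace them by ones to obtain $\tilde b$. By (a) and (c), $c\tilde b^{-1}$ is small, and it agrees with $x$ on all but $O(\delta)$ slots of $E_0$. Correcting those slots and using (c), we obtain a small vector $(x,\sigma(x))$.

**Step 4: The extension can be taken linear.** Rules (b) and (d) give, for all $x,y$,

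$$\operatorname{wt}\big(\sigma(x+y)-\sigma(x)-\sigma(y)\big)=O(\delta).\tag{10}$$

For $t\in E_1$, let $\eta_t$ be the probability that the coordinate $\sigma_t$ fails the test of Lemma 2. By (10), $\sum_t\eta_t=O(\delta)$. If $\eta_t\le1/8$, let $L_t$ be the homomorphism supplied by that lemma. It is $\mathbb F_q$-linear because $q$ is prime. For the other $O(\delta)$ slots, put $L_t=0$.

Fix any $x$. If $\eta_t\le1/8$ and $\sigma_t(x)\ne L_t(x)$, then $\sigma_t(x+y)\ne\sigma_t(x)+\sigma_t(y)$ for at least half of all $y$. Averaging (10) over $y$ therefore gives $\operatorname{wt}(\sigma(x)-Lx)=O(\delta)$. Thus $(x,Lx)$ is small for every $x$. By (b) and (d),

$$\operatorname{wt}(b^1-Lb^0)=O(\delta)\quad\text{for every small }b.\tag{11}$$

**Step 5: The linear map is nearly a pairing.** Applying (11) to the product $(x,Lx)(y,Ly)$ gives

$$\operatorname{wt}\big(L(xy)-(Lx)(Ly)\big)=O(\delta)\quad\text{for all }x,y.$$

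A non-zero bilinear form is non-zero on at least a quarter of all pairs. So $L_t$ is multiplicative for all but $O(\delta)$ slots $t$.

Apply (11) also to $1,a_1,\dots,a_m$. We obtain a set $\Gamma\subseteq E_1$ with $|E_1\setminus\Gamma|=O(\delta)$ such that, for $t\in\Gamma$, the map $L_t$ is multiplicative, $L_t(1)=1$, and $L_t(a_l^0)=a_l(t)$ for all $l$.

A unital algebra homomorphism $\mathbb F_q^{E_0}\to\mathbb F_q$ is evaluation at one slot. Hence there is a map $\pi:\Gamma\to E_0$ with

$$L_t(x)=x(\pi(t)),\qquad a(\pi(t))=a(t).$$

Let $x$ be the indicator of $E_0\setminus\pi(\Gamma)$. Then $Lx$ vanishes on $\Gamma$, so (d) gives $\operatorname{wt}(x)=O(\delta)$. Pair each slot of $\pi(\Gamma)$ with one of its preimages. By (8), only $O(\delta)$ slots are left over. ∎

## V. ACHIEVABILITY AND MAIN RESULTS

We first give codes for two building blocks. We then assemble the blocks into a channel that solves a control problem, make that channel symmetric, and choose the problem.

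### A. Two Building Blocks

**Lemma 4.** *The matching channel carries $(m+5)(n-\beta(e,a))$ symbols in total without error.*

*Proof:* Form $(n-\beta)/2$ pairs of slots with opposite signs and equal labels.

**Encoding:** Each user sends one symbol per pair. Users $U,V,W$ repeat it in both slots. Every other user sends it in the slot where its direct gain is 1.

**Decoding:** The receivers of $U,G,V,W$ see their symbols directly. Each expression in (7) has the same value in both slots of a pair, so the other receivers cancel it by subtraction. ∎

For $p\in\mathbb F_q^n$, the *zero test* of $p$ is the two-user channel $Y_1=X_1+pX_2$, $Y_2=X_2$.

**Lemma 5.** *The largest sum of mutual informations in the zero test is $2n-\operatorname{wt}(p)$, and it is achieved without error.*

*Proof:* Let $T$ be the support of $p$. Then $I(X_1;Y_1)\le n-H(X_2[T])$ and $H(X_2)\le H(X_2[T])+n-|T|$. The bound is achieved by uncoded transmission with User 2 silent on $T$. ∎

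### B. A Channel for Each Control Problem

**Theorem 2.** *For every control problem there are a polynomial channel and an integer $D_0$ such that, for all primes $q$,*

$$D_0+J(q)\le D(q)\le D_0+J(q)+O(1/\log q).$$

The construction imitates the linear program for discounted control [19]. Each slot holds one move. Matching channels impose a penalty unless the empirical law of $s$ is the average of the point mass at $s_0$ and the empirical law of $s'$.

*Proof:* Introduce one *pilot* user, with output 0, for each coordinate of $(s,s',\rho,w,e,f)$, where $e$ and $f$ are scalars. Put $u=fs'+(1-f)s_0$. Add the following blocks, on disjoint sets of users, with parameters given by the pilots' inputs.

1) One zero test of $1-\rho$.
2) $M=\lceil4/\kappa\rceil$ copies of each of the matching channels with parameters
$$(f,s'),\qquad(e,s),\qquad(e,u),\qquad(e,\ es+(1-e)u).$$
3) $M'$ copies of the zero test of each of
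$$P_1,\ \dots,\ P_\ell,\quad\rho^2-\rho,\quad e^2-e,\quad f^2-f,$$
where $M'$ is the number of users in 1) and 2).

All outputs are integer polynomials in the inputs, and they make sense even when $e$ or $f$ is not a bit. Set

$$D_0=1+4M(m+5)+2M'(\ell+3).$$

When the signs are bits, write $\beta_1,\dots,\beta_4$ for the values of $\beta$ in the four channels of 2).

**Converse:** The inputs are independent, so revealing the pilots to the other receivers can only increase the sum in (2). It therefore suffices to bound that sum for fixed pilot strings.

Call a slot *valid* if all the polynomials in 3) vanish there. Suppose we replace the pilot values in an invalid slot by valid ones. By Lemma 5, the optimum of the blocks in 3) rises by at least $M'$. Each user in 1) and 2) has at most one output symbol changed, and so loses at most 1. We may thus assume that every slot is valid.

Write $\sum$ for summation over slots. By Theorem 1 and Lemma 5, the sum of mutual informations is at most

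$$D_0n+\sum\rho-4(\beta_1+\beta_2+\beta_3+\beta_4)+4Mn\varepsilon.\tag{12}$$

For any function $\phi$ from labels to $[0,1]$, we have $|\sum(2e-1)\phi(a)|\le\beta(e,a)$. Applied to the first matching channel, this gives

$$\begin{aligned}2\sum J_q(u)&=2\sum fJ_q(s')+2J(q)\sum(1-f)\\&\le\sum J_q(s')+nJ(q)+2\beta_1.\end{aligned}$$

Applied to the second, fourth and third in turn, it gives

$$\begin{aligned}\sum J_q(s)&\le2\sum eJ_q(s)+\beta_2\\&\le2\sum(1-e)J_q(u)+\beta_2+2\beta_4\\&\le\sum J_q(u)+\beta_2+\beta_3+2\beta_4.\end{aligned}$$

Every slot holds a move. Summing (6) and using these two bounds,

$$\sum\rho\le nJ(q)+2\beta_1+2\beta_2+2\beta_3+4\beta_4.$$

So (12) is at most $n(D_0+J(q)+4M\varepsilon)$.

**Encoding:** Let $(s_{k-1},s_k,\rho_k)$, $k\ge1$, be an optimal sequence of moves, and let $n=2^{N+2}$. For $1\le k\le N$, the pilots send the $k$th move, with a witness $w$, in $2^{N+2-k}$ slots. They send move $N+1$, with a witness, in the remaining four slots. Within each group, the four values of $(e,f)\in\{0,1\}^2$ occur equally often. The other users use the codes of Lemmas 4 and 5.

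**Decoding:** All slots are valid, and $\beta_1=\beta_2=\beta_3=0$. In the fourth matching channel, the slots of either sign consist of $2^{N-k}$ slots labelled $s_k$ for each $0\le k\le N$, together with one further slot. Hence $\beta_4\le2$. The receivers therefore decode at least

$$D_0n+n\big(J(q)-2^{-N}\big)-2M(m+5)$$

symbols without error. Divide by $n$ and let $N\to\infty$. ∎

### C. Cyclic Symmetry

**Theorem 3.** *For every polynomial channel, with normalized capacity $D(q)$, there are a cyclically symmetric channel and an integer $F$ such that the normalized capacity $D'(q)$ of the new channel satisfies*

$$F+D(q)\le D'(q)\le F+D(q)+O(1/\log q).$$

In the new channel, a few users send a fixed pattern that assigns roles to everyone. Slots without this pattern suffer heavy interference.

*Proof:* Let the given channel be $g_1,\dots,g_k$. Take $K=r^2$ users, indexed by $\mathbb Z_K=\{0,\dots,K-1\}$. Choose $r>2^k$ so large that

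$$F:=K-(2r-1)-k\ \ge\ \frac{k^2}{k^2+1}K.\tag{13}$$

**Construction:** The *tag* positions are

$$B_0=\{0,1,\dots,r-1\},\qquad B_1=\{r,2r,\dots,(r-1)r\}.$$

Put $\theta_p=j$ for $p\in B_j$. The *working* positions are $d_j=r+2^j$ for $1\le j\le k$. The remaining $F$ positions are *free*. Modulo $K$, the differences $d_a-d_b$ with $a\ne b$ are distinct, and none equals 0 or 1.

Write $x^{(s)}=(x_{s+p})_{p\in\mathbb Z_K}$. Let $\mathcal V_s$ be the set of $x$ with $x_{s+p}=\theta_p$ at every tag position $p$. The differences between $B_1$ and $B_0$ cover $1,\dots,r^2-r$, and together with their negatives they cover all non-zero residues. So for $s\ne s'$, some coordinate equals 0 on one of $\mathcal V_s,\mathcal V_{s'}$ and 1 on the other. Consequently, with

$$\iota(x)=\prod_{p\in B_0}(1-x_p)\prod_{p\in B_1}x_p,$$

the polynomial $\iota(x^{(s)})$ equals 1 on $\mathcal V_s$ and 0 on every other $\mathcal V_{s'}$.

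Let $\varphi_p(x)$ be 0 if $p$ is a tag position, $x_p$ if $p$ is free, and $g_j(x_{d_1},\dots,x_{d_k})$ if $p=d_j$. Define

$$\Phi(x)=\sum_{s\in\mathbb Z_K}\iota(x^{(s)})\,\varphi_{-s}(x^{(s)}),$$

$$Q(x,\lambda)=\prod_{s\in\mathbb Z_K}\ \sum_{p\in B_0\cup B_1}(x_{s+p}-\theta_p)\lambda^{p+1}.$$

Fix $N>\max(K,\deg\Phi)$. The new channel is $Y_i=h(X^{(i)})$, where

$$h(x)=\Phi(x)+Q(x,x_1^N).$$

The polynomial $Q$ is invariant under shifts of $x$. As a polynomial in $\lambda$, it has no constant term, and it is zero exactly when $x\in\bigcup_s\mathcal V_s$. This gives two properties.

- (i) If $x\in\mathcal V_s$, then $Y_i=\varphi_{i-s}(x^{(s)})$ for all $i$.
- (ii) If $x$ lies in no $\mathcal V_s$, then $Y_i$ is a non-constant polynomial in $x_{i+1}$ when the other coordinates are held fixed.

For (ii), note that the choice of $N$ puts $\Phi$ and the contributions of the different powers of $\lambda$ into disjoint ranges of degrees in $x_{i+1}$. At least one of the latter is non-zero.

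**Encoding and decoding:** The users at tag positions always send their tags. By (i), what remains is $F$ interference-free links and one copy of the given channel. Hence $D'(q)\ge F+D(q)$.

**Converse:** For each user and slot, record whether the input is 0, 1, or neither. Conditioning on these records costs $O(n\varepsilon)$ and keeps the inputs independent. It also fixes the sets $T_s$ of slots with input in $\mathcal V_s$, and the set $T$ of all other slots. Let $Y_i'$ be the output outside $T$.

Given $X_i$, the block $Y_i[T_s]$ is deterministic unless $i-s=d_a$ for some $a$. In that case it depends only on the users $i+d_b-d_a$ with $b\ne a$. These sets of users are disjoint for different $a$. So the blocks are conditionally independent given $X_i$, and (i) and (2) yield

$$\sum_iI(X_i;Y_i')\le\sum_s\sum_iI(X_i[T_s];Y_i[T_s])\le(n-|T|)(F+D(q)).\tag{14}$$

Next, $(X_i,Y_i')$ is a function of the inputs in $\mathcal N_i=\{i+d_b-d_a:1\le a,b\le k\}$. This set has at most $k^2$ elements and omits $i+1$. Data processing and independence give

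$$I(X_i;Y_i[T]\mid Y_i')\le\sum_{j\in\mathcal N_i}H(X_j[T]).$$

By (ii) and (3), we also have

$$I(X_i;Y_i[T]\mid Y_i')\le|T|-H(X_{i+1}[T])+O(n\varepsilon).$$

Sum each bound over $i$, and combine them with weights $1/(k^2+1)$ and $k^2/(k^2+1)$. Each $H(X_j[T])$ receives a non-positive coefficient, so by (13),

$$\sum_iI(X_i;Y_i[T]\mid Y_i')\le F|T|+O(n\varepsilon).$$

Adding (14) proves the upper bound. ∎

### D. Dependence on the Prime

By Theorems 2 and 3, every control problem gives a cyclically symmetric channel with

$$D(q)=D_0+J(q)+O(1/\log q)\tag{15}$$

for some integer $D_0$. Our codes make no errors, so (15) also holds for the zero-error sum capacity.

Example 2: Take $s_0=1$ and the equations $s'=s+1$ and $\rho(w^2-s)=0$. Move $k$ can earn its reward exactly when $k$ is a square modulo $q$, with zero counted as a square. This proves (1).

**Theorem 4.** *There are a cyclically symmetric polynomial channel and an integer $D_0$ such that $D(q)$ is equidistributed in $[D_0,D_0+1]$ as $q$ runs over the primes. Along every Chebotarev class, the set of limit points of $D(q)$ contains an interval of positive length.*

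*Proof:* Take $s_0=2$ and the equations $s'=s^2-s+1$ and $\rho(w^2-s)=0$. The states follow Sylvester's sequence $2,3,7,43,\dots$, so

$$J(q)=\sum_{\substack{k\ge0\\ s_k\text{ is a square mod }q}}2^{-k-1}.$$

The integers $s_k$ are pairwise coprime, since $s_{k+1}=s_0\cdots s_k+1$. None is a perfect square, since $s_0=2$ and $(s_k-1)^2<s_{k+1}<s_k^2$. Hence

$$M_N=\mathbb Q(\sqrt{s_0},\dots,\sqrt{s_{N-1}})$$

has Galois group $\{\pm1\}^N$. By Lemma 3, each pattern of the first $N$ digits of $J(q)$ has density $2^{-N}$. Together with (15), this gives equidistribution.

Now fix a Chebotarev class, given by an element $g\in\operatorname{Gal}(E/\mathbb Q)$. Choose $N$ such that $E\cap M_{N'}=E\cap M_N$ for all $N'\ge N$. Then $[EM_{N'}:EM_N]=2^{N'-N}$.

Fix an extension of $g$ to $EM_N$. It extends further to $EM_{N'}$ with arbitrary signs on $\sqrt{s_N},\dots,\sqrt{s_{N'-1}}$. By Lemma 3, every finite continuation of the resulting first $N$ digits occurs for infinitely many primes in the class. The limit points thus fill an interval of length $2^{-N}$. ∎

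Finally, a single channel can test all polynomials at once.

**Theorem 5.** *There is a cyclically symmetric polynomial channel with the following property. Along an increasing sequence of primes, $D(q)$ converges if and only if every $f\in\mathbb Z[x]$ has a root modulo all but finitely many of these primes, or modulo only finitely many.*

*Proof:* Let $f_1,f_2,\dots$ be a computable enumeration of $\mathbb Z[x]$. Consider two registers $x,y$ and the following instructions:

- *reset:* set $y=0$ and choose $x$ freely;
- *arithmetic:* replace $y$ by $y+1$, $y-1$ or $xy$, as specified;
- *test:* allow a reward $\rho$ subject to $\rho y=0$.

For $j=1,2,\dots$, issue a reset, compute $y=f_j(x)$ by Horner's rule, and test. This infinite list of instructions is computable. It is therefore issued, at most one instruction per step, by a deterministic counter machine started with zero counters [20].

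Let the state consist of the number of the machine's control state, its counters, and $x,y$. A move is one machine step, with $\rho=0$ except at a test. We also allow every state to stay put without reward. This ensures that a move always exists, and it can only postpone rewards.

The moves form a finite union of systems of equations and inequations. An inequation $c\ne0$ can be written as $cw=1$. A union of two systems is defined by the pairwise products of their equations. So we have a control problem in the sense of Definition 2.

For large $q$, the first $q-1$ machine steps modulo $q$ follow the run over the integers, because no counter has yet reached $q$. If test $j$ occurs at step $\tau_j$, then

$$J(q)=\sum_{j:\ f_j\text{ has a root mod }q}2^{-\tau_j}+O(2^{-q}).$$

A reset separates consecutive tests, so $\tau_{j+1}\ge\tau_j+2$. The map $(b_j)\mapsto\sum_jb_j2^{-\tau_j}$ is thus a continuous injection of the compact space $\{0,1\}^{\mathbb N}$ into $\mathbb R$. It is therefore a homeomorphism onto a closed set. By (15), $D(q)$ converges exactly when each bit $b_j$ is eventually constant. ∎

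By Ax's theorem [21], the condition in Theorem 5 is equivalent to every first-order sentence about fields having an eventually constant truth value along the sequence.

## VI. CONCLUSION

The upper limit in the definition of the DoF in [1] cannot be replaced by a limit. In general it cannot even be replaced by finitely many limits along residue classes or Chebotarev classes. For a fixed symmetric channel, the normalized capacity can have a whole interval of limit points, and these limit points can determine the limiting first-order theory of the fields.

Two questions remain open. We do not know the least number of users for which $D(q)$ can have infinitely many limit points, beyond the fact that it is at least three. We also do not know whether the condition in Theorem 5 makes $D(q)$ converge for every polynomial channel. The theorem shows that no weaker condition can.
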